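\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic,algorithm}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\real}{\mathbb{R}}
\newcommand{\vtran}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]

\title{A Sufficient Descent Riemannian Conjugate Gradient Method with $\tilde O(\epsilon^{-7/4})$ Complexity for Lipschitz Hessians under Any Wolfe or Backtracking Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
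This paper asks whether a Riemannian conjugate gradient method can be fast when it has no control over its line search. We give a rule for the parameter $\beta_k$ that satisfies the sufficient descent condition for arbitrary step sizes. Suppose that the objective function, which may be nonconvex, is bounded below and has a Lipschitz gradient and a Lipschitz Hessian, and that the retraction satisfies a first-order regularity bound. We prove that one of the first $O(\epsilon^{-7/4}\log^{9/2}(1/\epsilon))$ iterates has gradient norm at most $\epsilon$, for every sequence of Wolfe, strong Wolfe, Goldstein, or Armijo backtracking steps with fixed line search constants. The exponent is the best possible for deterministic first-order methods, whereas the classical unrestarted formulas need order $\epsilon^{-2}$ iterations. With the exponential retraction, the bound holds on every complete manifold and does not involve the dimension, the curvature, or the injectivity radius. The rule uses restarts and parameters of both signs, and it takes the tolerance and the regularity and line search constants as input.
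\end{abstract}

\section{Introduction}
The conjugate gradient method of Hestenes and Stiefel \cite{HS} was carried over to nonlinear optimization by Fletcher and Reeves \cite{FR}. Most of its nonlinear versions need a suitable line search even to generate descent directions. Hager and Zhang \cite{HZ} found a formula that satisfies the sufficient descent condition without any such requirement, and Dai \cite{Dai} extended it to a family of formulas. Much less is known about speed. Chan-Renous-Legoubin and Royer \cite{CR} used restarts to obtain, for nonconvex functions, the $O(\epsilon^{-2})$ complexity of steepest descent. Das Gupta et al.\ \cite{DFST} gave strongly convex examples on which the classical formulas do no better than steepest descent. Karimi and Vavasis \cite{KV} obtained an accelerated rate for convex functions by falling back on Nesterov's method.

Outside the conjugate gradient family, a Lipschitz Hessian allows acceleration without convexity. Carmon et al.\ \cite{CDHS} and Jin, Netrapalli, and Jordan \cite{JNJ} proved $\tilde O(\epsilon^{-7/4})$ bounds, and Li and Lin \cite{LL} removed the logarithm. Zhou \cite{Zhou} recently proved a matching lower bound for deterministic first-order methods. Criscitiello and Boumal \cite{CB} obtained the exponent $7/4$ on manifolds by running an accelerated method in a tangent space. Their result requires bounds on the curvature tensor and its derivative, and its constants deteriorate with the curvature. All of these accelerated methods prescribe their own step sizes.

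On manifolds, Ring and Wirth \cite{RW} and Sato and Iwai \cite{SaI} established the global convergence of the Fletcher--Reeves method, and Sato \cite{Sato} gave a general framework. Sakai and Iiduka \cite{SI} showed that the formulas of Hager--Zhang and Dai keep the sufficient descent property on manifolds, whatever the line search. In their experiments the Hager--Zhang method was also fast with each of the backtracking, Wolfe, and strong Wolfe line searches. Its convergence was later proved for strongly convex functions and the exponential retraction \cite{SSI}. These works leave open whether speed, and not only descent, can be guaranteed independently of the line search.

In this paper, we show that it can, for a new choice of $\beta_k$ within the framework of \cite{SI}. For functions that are bounded below and have Lipschitz gradients and Hessians, and for regular retractions, the method stops after $\tilde O(\epsilon^{-7/4})$ iterations (Theorem \ref{thm:main}). The theorem has three features.
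\begin{itemize}
\item The step sizes may be chosen by an adversary, subject to the Wolfe, Goldstein, or backtracking rules.
\item The small gradient is attained at an iterate. No averaged point is formed, and the method moves only by line searches along two-term conjugate gradient directions.
\item The curvature of the manifold appears neither in the assumptions nor in the bound. We know of no earlier accelerated nonconvex bound with this property for any Riemannian first-order method.
\end{itemize}

The proof borrows several ideas. Restarting after a fixed amount of progress and splitting the spectrum of a frozen Hessian come from the accelerated methods above \cite{JNJ,LL}. Viewing a conjugate gradient direction as a short convex combination of gradients goes back to Wolfe \cite{Wolfe}. Relying only on relations between neighboring gradients is in the spirit of Paige's analysis of the Lanczos method \cite{Paige}. We add two ingredients. The first is a correction step that repairs an inexact line search just enough to preserve acceleration, while any long jump made by the line search still yields a large decrease. The second is a damped Fletcher--Reeves stage that turns a small averaged gradient into a small gradient at an iterate. The analysis then takes place entirely along the path of the method, which is why the curvature never enters.

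The rest of the paper has four sections. Section \ref{sec:RCG} describes the framework and the proposed method. Section \ref{sec:main} gives its sufficient descent property and its complexity. Section \ref{sec:proof} proves the complexity bound. Section \ref{sec:conclusion} contains concluding remarks.

\section{Riemannian Conjugate Gradient Methods}\label{sec:RCG}
Let $M$ be a finite-dimensional Riemannian manifold. We omit the base point from inner products and norms, and consider the following problem.

\begin{problem}
Given a smooth function $f:M\to\real$ with $f_\star:=\inf f>-\infty$ and a tolerance $\epsilon>0$, find $x\in M$ such that $\norm{\grad f(x)}\le\epsilon$.
\end{problem}

A retraction is a smooth map $R:TM\to M$ with $R_x(0)=x$ and $\mathrm{D}R_x(0)=\mathrm{id}$. With $g_k:=\grad f(x_k)$ and $\eta_0:=-g_0$, a Riemannian conjugate gradient method iterates
\begin{align}\label{eq:RCG}
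x_{k+1}=R_{x_k}(\alpha_k\eta_k),\qquad
\eta_{k+1}=-g_{k+1}+\beta_{k+1}\vtran^S_{\alpha_k\eta_k}(\eta_k).
\end{align}
Here $\vtran^S$ is the scaled vector transport \cite{SaI}. We use only the fact that $\vtran^S_{\alpha\eta}(\eta)$ is a positive multiple of $\mathrm{D}R_x(\alpha\eta)[\eta]$. The sufficient descent condition requires $\ip{g_k}{\eta_k}\le-\kappa\norm{g_k}^2$ for a constant $\kappa>0$.

\subsection{Line Search Conditions}
Let $L$ be a bound on the norm of the Hessian of $f$. One definition covers all the line searches that we consider.

\begin{definition}[Admissible step size]
Let $c\in(0,1/2)$, let $\eta\in T_xM$ be a descent direction, and put $\phi(\alpha):=f(R_x(\alpha\eta))$. A step size $\alpha>0$ is $c$-admissible if
\begin{align}\label{eq:Armijo}
\phi(\alpha)\le\phi(0)+c\alpha\phi'(0)
\end{align}
and at least one of the following holds:
\begin{description}
\item[(S1)] $L\alpha\ge c$;
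\item[(S2)] $\phi'(\alpha')\ge(1-c)\phi'(0)$ for some $\alpha'\in(0,\alpha/c]$.
\end{description}
\end{definition}

A Wolfe or strong Wolfe step with constants $c_1<c_2$ is admissible when $c\le\min\{c_1,1-c_2\}$; take $\alpha'=\alpha$. Next, consider backtracking from $\alpha_{\mathrm{hi}}$ with factor $\tau$ and Armijo constant $c_1$, and let $c\le\min\{c_1,1-c_1,\tau,L\alpha_{\mathrm{hi}}\}$. If the first trial is accepted, (S1) holds. Otherwise the Armijo test fails at $\alpha/\tau$, and the mean value theorem gives (S2). The same theorem gives (S2) for Goldstein steps. In particular, all three line searches compared in \cite{SI} are covered.

\subsection{The Proposed Method}
We write the method in units in which the constants $L$ and $\rho$ of Assumption \ref{asm:main} below equal $1$. In general, it is applied to the function $(\rho^2/L^3)f$, with the metric multiplied by $(\rho/L)^2$ and with tolerance $\rho\epsilon/L^2$. This change divides the vectors $g_k$ and $\eta_k$ by $L$ and multiplies $\alpha_k$ by $L$. It preserves both the form \eqref{eq:RCG} and admissibility.

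Given $\epsilon\le e^{-3}$ and a small constant $a>0$, put
\begin{align}\label{eq:parameters}
\Lambda:=\log\frac1\epsilon,\quad P:=\frac{\epsilon^2}{400\Lambda},\quad
\nu:=\frac{a\epsilon}{\Lambda^2},\quad\gamma:=\sqrt\nu,\quad D:=a\gamma^3.
\end{align}
Besides the vectors in \eqref{eq:RCG}, the method stores only scalars. To \emph{restart} at $x_k$ means to set
\begin{align*}
\eta_k=-g_k,\quad r=p=\norm{g_k}^2,\quad \omega=\norm{g_k},\quad \ell=0,\quad o=1.
\end{align*}
To \emph{begin an epoch} at $x_k$ means to set $F=f(x_k)$ and $\mathrm{stage}=1$, and to restart.

\begin{algorithm}[ht]
\caption{The proposed method, for $L=\rho=1$.\label{alg:main}}
\begin{algorithmic}[1]
\STATE Set $k=0$ and begin an epoch.
\WHILE{$\norm{g_k}>\epsilon$}
\STATE Receive $\alpha_k>0$ from the line search and set $x_{k+1}=R_{x_k}(\alpha_k\eta_k)$.
\STATE Set $T=\vtran^S_{\alpha_k\eta_k}(\eta_k)$, $\ell\leftarrow\ell+\alpha_k\norm{\eta_k}$, and then $k\leftarrow k+1$.
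\STATE Stop if $\norm{g_k}\le\epsilon$. If $T\ne0$, set $w=T/\norm T$ and $q=\ip{g_k}{w}$.
\IF{$f(x_k)\le F-D$ or $T=0$}
\STATE Begin an epoch.
\ELSIF{$\abs q>\gamma\ell$}
\STATE (Correction) Set $\eta_k=-g_k-\sgn(q)w/\nu$ and $o\leftarrow-\sgn(q)\,o$.
\ELSIF{$\mathrm{stage}=2$ and $p\ge30P$}
\STATE Set $\mathrm{stage}=3$ and restart.
\ELSIF{$\mathrm{stage}=3$ and $p\le\nu^2$}
\STATE Begin an epoch.
\ELSE
\STATE If $\mathrm{stage}=1$ and $p\le P$, set $\mathrm{stage}=2$.
\STATE Set $\chi=-1/\Lambda$ if $\mathrm{stage}=2$ and $\chi=1$ otherwise, and set
\begin{align}\label{eq:direction}
\eta_k=-g_k+\frac{\norm{g_k}^2-(1-\chi)p}{r}\,\omega\,o\,w.
\end{align}
\STATE Set $r=\norm{g_k}^2$, $p\leftarrow(1/p+\chi/r)^{-1}$, $\omega=\norm{\eta_k}$, $\ell=0$, $o=1$.
\STATE (Safeguard) If $\ip{g_k}{\eta_k}>-\norm{g_k}^2/2$, begin an epoch.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

A \emph{sweep} consists of an iteration whose direction comes from a restart or from \eqref{eq:direction}, together with the corrections that follow it. In a correction, $\beta_k$ is a large negative multiple of $\ip{g_k}{T}$, like the extra term in the formulas of \cite{HZ,Dai,SI}. The search therefore continues, forward or backward, along almost the same line.

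The sign $o$ records the orientation, so that $\omega o w$ is a transported copy of the first direction of the sweep. Thus \eqref{eq:direction} is the Fletcher--Reeves formula from sweep to sweep in stages 1 and 3, and a damped version of it in stage 2.

\section{Sufficient Descent Property and Complexity}\label{sec:main}
We first recall why a new formula is needed. Consider
\begin{align*}
f(x)=\frac L8\Big(\sum_{i=1}^{N}(x_{i+1}-x_i)^2+x_{N+1}^2\Big)-Gx_1,\qquad x\in\real^{N+1},
\end{align*}
where subscripts on $x$ denote coordinates. Started at the origin, the linear conjugate gradient method has $\norm{g_k}=G$ for all $k\le N$, while $f(0)-f_\star=2(N+1)G^2/L$ (compare \cite[Proposition 4.1]{DJYZ}). Exact steps on a convex quadratic are admissible, and with these steps all seven formulas compared in \cite{SI} reduce to the linear method. Taking $G=2\epsilon$ shows that each of them needs order $L(f(0)-f_\star)\epsilon^{-2}$ iterations in the worst case, even when the Hessian is constant.

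\begin{theorem}\label{thm:descent}
For arbitrary positive step sizes, Algorithm \ref{alg:main} is well defined, has the form \eqref{eq:RCG}, and satisfies $\ip{g_k}{\eta_k}\le-\norm{g_k}^2/2$ at every iteration.
\end{theorem}
\begin{proof}
The scalar $p$ stays positive, because an update with $\chi<0$ occurs only when $p<30P$ and $r>\epsilon^2$. Every direction is $-g_k$ plus a multiple of $T$. A restart gives $\ip{g_k}{\eta_k}=-\norm{g_k}^2$, a correction gives $\ip{g_k}{\eta_k}=-\norm{g_k}^2-\abs q/\nu$, and the safeguard handles \eqref{eq:direction}.
\end{proof}

The complexity bound requires the following assumption.

\begin{assumption}\label{asm:main}
There are $L,\rho>0$ with the following properties.
\begin{description}
\item[(A1)] $\norm{\Hess f}\le L$ and $\norm{\nabla_u\Hess f}\le\rho\norm u$ on $M$, in the operator norm.
\item[(A2)] For a unit vector $u\in T_xM$, let $v(s)\in T_xM$ be the velocity of the curve $s\mapsto R_x(su)$, parallel transported back to $x$ along the curve. Then $\norm{v(s)-u}\le(\rho/L)s$ for $0\le s\le L/\rho$.
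\end{description}
\end{assumption}

For the exponential map of a complete manifold, $v(s)=u$, so (A2) is automatic. On a compact manifold, every smooth function and every retraction satisfy the assumption for large enough $L$ and $\rho$.

\begin{theorem}\label{thm:main}
For every $c\in(0,1/2)$ there are $a,C>0$, depending only on $c$, with the following property. Suppose that Assumption \ref{asm:main} holds, that $0<\epsilon\le e^{-3}L^2/\rho$, and that every step size is $c$-admissible. Then Algorithm \ref{alg:main} reaches an iterate with $\norm{g_k}\le\epsilon$ after at most
\begin{align}\label{eq:main}
C\left(\frac{(f(x_0)-f_\star)L^{1/2}\rho^{1/4}}{\epsilon^{7/4}}+\frac{L^{1/2}}{(\rho\epsilon)^{1/4}}\right)\log^{9/2}\frac{L^2}{\rho\epsilon}
\end{align}
iterations.
\end{theorem}

In Euclidean spaces of unbounded dimension and for small $\epsilon$, deterministic first-order methods need order $(f(x_0)-f_\star)L^{1/2}\rho^{1/4}\epsilon^{-7/4}$ evaluations \cite{Zhou}. In that setting, backtracking costs only logarithmically many evaluations per iteration of Algorithm \ref{alg:main} (see the end of Section \ref{sec:proof}). Hence \eqref{eq:main} is optimal up to logarithmic factors.

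The theorem also gives an accelerated linear rate.

\begin{corollary}
Suppose that Assumption \ref{asm:main} holds and that every step size is $c$-admissible. Suppose also that $\norm{\grad f}^2\ge2\mu(f-f_\star)$ on $\{f\le f(x_0)\}$, where $0<\mu\le L/5$, and that $0<\norm{g_0}\le\mu^2/\rho$. Run Algorithm \ref{alg:main} successively with tolerances $\epsilon_i=2^{-i}\norm{g_0}$, $i\ge1$, using $\mu^2/\epsilon_i$ in place of $\rho$. Then each run takes at most $C\sqrt{L/\mu}\,\log^{9/2}(L/\mu)$ iterations, where $C$ depends only on $c$.
\end{corollary}
\begin{proof}
Assumption \ref{asm:main} remains true when $\rho$ is increased. Run $i$ starts with $f-f_\star\le2\epsilon_i^2/\mu$. Substitute this into \eqref{eq:main}.
\end{proof}

\section{Proof of the Complexity Bound}\label{sec:proof}
Throughout this section, $L=\rho=1$ and all steps are $c$-admissible. The letter $C$ and the constants in $O(\cdot)$ depend only on $c$; for vectors, $O(\cdot)$ bounds the norm. We first fix a large constant $A$ depending on $c$, and then take $a$ small depending on $c$ and $A$. Note that $\gamma\le\sqrt a$ and $\nu=\gamma^2$.

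Fix an epoch. Its iterations trace a piecewise smooth path in $M$. We identify the tangent spaces along this path by parallel transport along it. All gradients and directions then lie in one Euclidean space. The derivative of the gradient along the path is the Hessian applied to the velocity. By (A1), the Hessian differs from its value $H$ at the start of the epoch by at most the length traveled. The operator $H$ is symmetric and $\norm H\le1$. We use no other geometric facts.

For a single iteration from a point $x$ with gradient $g$, write
\begin{align*}
u:=\eta/\norm\eta,\qquad\sigma:=-\ip gu,\qquad\varphi(s):=f(R_x(su)),
\end{align*}
and call $\alpha\norm\eta$ the \emph{length} of the step. By \eqref{eq:Armijo}, a step of length $s$ decreases $f$ by at least $c\sigma s$. By (A2), the curve has speed at most $2$ for $s\le1$.

Suppose that the epoch starts with $\norm g>\gamma$. Its first iteration has $\sigma=\norm g$ and $\varphi'(s)\le-\sigma+(\sigma+4)s$ for $s\le1$. Each of (S1) and (S2) then forces a length of at least $c^2\gamma/5$. The decrease is at least $c^3\gamma^2/5\ge D$, so the epoch has a single iteration. From now on, we assume that it starts with $\norm g\le\gamma$.

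\subsection{Analysis of One Sweep}
Call an iteration \emph{interior} if $f>F-D$ and $\norm{\grad f}>\epsilon$ at its endpoint. Call a sweep \emph{complete} if its last iteration is interior and ends with $\abs q\le\gamma\ell$. Recall that $\ell$ is the sum of the step lengths in the sweep.

\begin{lemma}\label{lem:sweep}
Consider a sweep with initial gradient $g$ and first direction $\eta$. Put $u_1:=\eta/\norm\eta$ and $\sigma_1:=-\ip g{u_1}$. Suppose that $\sigma_1\ge\nu/4$, and that the same holds for the earlier sweeps of the epoch.
\begin{description}
\item[(a)] The sweep has at most $C\log(1/\gamma)$ interior iterations. After each of them, $T\ne0$, and $f$ has decreased by at least $\sigma_1\ell/C$ since the start of the sweep.
\item[(b)] If the sweep is complete, with final gradient $g^+$, there is $\alpha>0$ such that $\ell/C\le\alpha\norm\eta\le\ell$ and
\begin{align*}
g^+-g=\alpha H\eta+O(\gamma\ell),\quad ow=u_1+O(\ell),\quad\ip{g^+}{u_1}=O(\gamma\ell).
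\end{align*}
\end{description}
\end{lemma}
\begin{proof}
We use induction over the iterations of the epoch. The induction hypothesis is that (a) holds so far, that the earlier step lengths in the epoch sum to at most $\gamma/2$, and that the current unit direction $u$ satisfies $\norm{ou-u_1}\le\gamma$.

Under this hypothesis, the path so far has length at most $\gamma$, and the current gradient has norm at most $2\gamma$. Let $g(s)$ be the gradient along the current curve, and put $\lambda:=\ip{Hu_1}{u_1}\le1$. Since $\varphi'(s)=\ip{g(s)}{v(s)}$, Assumption \ref{asm:main} gives, for $0\le s\le1$,
\begin{align}\label{eq:expansion}
\begin{split}
g(s)&=g(0)+sHu+O(s(\gamma+s)),\\
\varphi'(s)&=-\sigma+\lambda s+O(s(\gamma+s)).
\end{split}
\end{align}

Let $\sigma_i,s_i,q_i,\ell_i$ be the values of $\sigma$, the step length, $q$, and $\ell$ for the $i$th iteration of the sweep. For small $s_i$ we have $T\ne0$, $\norm{w-u}\le2s_i$, and $q_i=\varphi'(s_i)/\norm{v(s_i)}$. A correction at a point with gradient $g'$, $\norm{g'}\le2\gamma$, has norm between $1/\nu$ and $1/\nu+\norm{g'}$. Its unit direction is within $4\gamma^3$ of $-\sgn(q_i)w$, and
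\begin{align}\label{eq:nextslope}
\abs{q_i}\le\sigma_{i+1}\le\abs{q_i}+4\gamma^4.
\end{align}
A correction satisfying (S1) has length at least $c/\nu>1$.

\emph{Case 1: $\lambda\le A\gamma$.} If the first iteration is interior, then $s_1\le D/(c\sigma_1)\le Ca\gamma$. By \eqref{eq:expansion}, $\varphi'(s_1)\le-\sigma_1/2$, so $\abs{q_1}\ge\nu/16>\gamma s_1$. A correction follows. It satisfies the induction hypothesis and has $\sigma_2\ge\nu/16$.

If this correction were interior, then $s_2\le Ca\gamma$, which excludes (S1). It also excludes (S2), since $\varphi'\le-\sigma_2+CAa\nu$ on $[0,s_2/c]$. Hence the sweep has at most one interior iteration and is not complete, and (a) follows from \eqref{eq:Armijo}.

\emph{Case 2: $\lambda>A\gamma$.} We add to the induction hypothesis the inequality
\begin{align}\label{eq:slopefloor}
\sigma_i\ge\frac{\gamma\sigma_1}{3\lambda}\ge\frac{\gamma^3}{12\lambda},
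\end{align}
which holds for $i=1$. If iteration $i$ is interior, then $s_i\le D/(c\sigma_i)\le Ca\lambda$. This is what rules out long jumps of the line search. In particular $s_i/c\le\lambda/A$, and \eqref{eq:expansion} gives
\begin{align*}
\varphi'(s)=-\sigma_i+\lambda s(1+O(1/A))\qquad(0\le s\le s_i/c).
\end{align*}
Since $\sigma_i\le2\gamma\le2\lambda/A$, it also gives $q_i=-\sigma_i+\lambda s_i(1+O(1/A))$.

For large $A$, \eqref{eq:Armijo} now implies $\lambda s_i\le(2-c)\sigma_i$. For $i\ge2$, condition (S2) must hold, and it implies $\lambda s_i\ge c^2\sigma_i/2$. Therefore,
\begin{align*}
\abs{q_i}\ge\sigma_i-2\lambda s_i,\qquad\abs{q_1}\le\sigma_1,\qquad
\abs{q_i}\le(1-c^2/4)\sigma_i\quad(i\ge2).
\end{align*}
The first inequality and \eqref{eq:nextslope} yield
\begin{align}\label{eq:qfloor}
\abs{q_i}\ge\sigma_1-2\lambda\ell_i.
\end{align}
If a correction follows, then $\ell_i<\abs{q_i}/\gamma$, so $\abs{q_i}\ge\gamma\sigma_1/(3\lambda)$. This proves \eqref{eq:slopefloor} for $i+1$. By \eqref{eq:nextslope}, it also gives $\sigma_{i+1}\le(1+48\gamma)\abs{q_i}$.

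Thus $\sigma_2\le2\sigma_1$, and the $\sigma_i$ decrease geometrically from $i=2$ on. It follows that $\ell_i\le C\sigma_1/\lambda$ and, by \eqref{eq:slopefloor}, that $i\le C\log(1/\gamma)$.

For $i=1$, the bound on the decrease in (a) is \eqref{eq:Armijo}. For $i\ge2$, either $s_1\ge\sigma_1/(4\lambda)$, or else $\sigma_2\ge\sigma_1/2$ and $s_2\ge c^2\sigma_1/(4\lambda)$. In both cases the decrease is at least $\sigma_1^2/(C\lambda)$, which proves (a) up to iteration $i$.

Summing (a) over the sweeps shows that the step lengths in the epoch total at most $CD/\nu=Ca\gamma\le\gamma/2$. The oriented unit direction has moved by at most
\begin{align}\label{eq:drift}
2\ell_i+C\gamma^3\log(1/\gamma)\le\gamma.
\end{align}
This closes the induction.

Finally, let the sweep be complete. By \eqref{eq:qfloor}, $\ell\ge\sigma_1/(3\lambda)\ge\gamma^2/12$. Hence the left side of \eqref{eq:drift} is at most $3\ell$, so $ow=u_1+O(\ell)$ and $\ip{g^+}{u_1}=oq+O(\gamma\ell)=O(\gamma\ell)$. Let $\bar s\le\ell$ be the sum of the step lengths, each multiplied by its orientation. Summing \eqref{eq:expansion} gives $g^+-g=\bar sHu_1+O(\gamma\ell)$. Taking the inner product with $u_1$, we obtain
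\begin{align*}
\lambda\bar s=\sigma_1+O(\gamma\ell)=\sigma_1(1+O(1/A)).
\end{align*}
So $\bar s\ge\ell/C$, and (b) holds with $\alpha=\bar s/\norm\eta$.
\end{proof}

\subsection{The Number of Sweeps in an Epoch}
From here on, subscripts $j=0,1,\dots$ count the sweeps of the epoch. Let $g_j$ and $\eta_j$ be the initial gradient and the first direction of sweep $j$. Let $r_j=\norm{g_j}^2$ and $p_j$ be the values of $r$ and $p$ during this sweep. If the sweep is complete, let $\ell_j$ be its final value of $\ell$, let $\Delta_j$ be its decrease of $f$, and let $\alpha_j$ be the number in Lemma \ref{lem:sweep}(b). Define
\begin{gather*}
\delta_j:=\frac{p_j}{r_j},\qquad d_j:=\delta_j\eta_j,\qquad m_j:=\frac{\norm{d_j}^2}{p_j},\\
\theta_j:=1-(1-\chi)\frac{p_{j-1}}{r_j},\qquad\beta_j:=\theta_j\frac{r_j}{r_{j-1}}.
\end{gather*}
At a restart we have $\delta_j=m_j=1$, and we put $\theta_j=\beta_j=0$. At the other sweeps, the update of $p$ gives
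\begin{align}\label{eq:weights}
\theta_jp_j=(1-\delta_j)p_{j-1},\qquad\delta_j\beta_j=(1-\delta_j)\delta_{j-1}.
\end{align}
Since $r_j>\epsilon^2$, the switching rules imply that $\theta_j\in[0,1]$, $\delta_j\in(0,1]$, and $p_j\ge\nu^2/2$ throughout, and that $p_j\ge P/2$ in stages 1 and 2. In stage 2 they also give
\begin{align}\label{eq:stage2}
p_j=p_{j-1}\Big(1+\frac{\delta_j}\Lambda\Big)\le31P,\qquad\delta_j\le\frac1{10\Lambda}.
\end{align}

\begin{lemma}\label{lem:norms}
The safeguard is never triggered, and every sweep satisfies $m_j\le2$, $\norm{\eta_j}\le2r_j/\nu$, and the hypothesis of Lemma \ref{lem:sweep}. Moreover, let $j$ be a sweep of stage 2 such that the $\delta_i$ of this stage with $i\le j$ sum to at least $\Lambda$. Then
\begin{align}\label{eq:half}
m_j\le\frac12-\frac1{8\Lambda}.
\end{align}
\end{lemma}
\begin{proof}
We use induction on $j$. If $m_j\le2$, then $\norm{\eta_j}=r_j\sqrt{m_j/p_j}\le2r_j/\nu$, and Theorem \ref{thm:descent} gives $\sigma_1\ge\nu/4$. So it suffices to treat the safeguard and $m_j$. Restarts are trivial.

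Otherwise, \eqref{eq:direction} reads $\eta_j=-g_j+\beta_j\norm{\eta_{j-1}}ow$. Here $\beta_j\norm{\eta_{j-1}}\le2r_j/\nu$ and $\abs{\ip{g_j}w}\le\gamma\ell_{j-1}\le Ca\nu$. Hence $\ip{g_j}{\eta_j}\le-(1-Ca)r_j$, and the safeguard is not triggered. Expanding $\norm{d_j}^2$ and using \eqref{eq:weights}, we find
\begin{align*}
m_j=(1-\delta_j)\theta_jm_{j-1}+\delta_j\big(1+O(a\nu/\sqrt{p_j})\big).
\end{align*}
This gives $m_j\le2$.

In stage 2, \eqref{eq:weights} and \eqref{eq:stage2} give
\begin{align*}
(1-\delta_j)\theta_j=\frac{(1-\delta_j)^2}{1+\delta_j/\Lambda}\le1-\Big(2+\frac3{4\Lambda}\Big)\delta_j,
\end{align*}
and the term $O(a\nu/\sqrt{p_j})$ is at most $1/(100\Lambda)$. Once the sum of the $\delta_i$ reaches $\Lambda\ge3$, iterating the recursion yields
\begin{align*}
m_j\le\frac{1+1/(100\Lambda)}{2+3/(4\Lambda)}+2e^{-2\Lambda}\le\frac12-\frac1{8\Lambda}.
\end{align*}
\end{proof}

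By Lemmas \ref{lem:sweep} and \ref{lem:norms}, the complete sweeps satisfy
\begin{gather}
\sum_j\Delta_j\le D,\qquad\ell_j\le C\Delta_j/\nu,\qquad\alpha_jr_j\le C\Delta_j,\label{eq:budget}\\
g_{j+1}-g_j=\alpha_j\big(H\eta_j+O(\gamma\norm{\eta_j})\big),\label{eq:secant}\\
\eta_j=\beta_j\eta_{j-1}-g_j-\zeta_j,\qquad\norm{\zeta_j}\le Cr_j/\gamma,\label{eq:recurrence}\\
\ip{g_{j+1}}{\eta_j}=O(r_j\Delta_j/\gamma^3),\qquad
\ip{g_j}{\eta_j}=-r_j+O(r_j\Delta_{j-1}/\gamma^3).\label{eq:orthogonal}
\end{gather}
Here $\zeta_j$ is the error in replacing $\norm{\eta_{j-1}}ow$ by $\eta_{j-1}$. It vanishes at a restart. Quantities with negative subscripts are zero.

The next lemma says that a sweep gains as much as a steepest descent step, up to a constant, even if its direction is almost orthogonal to the gradient.

\begin{lemma}\label{lem:gain}
Every complete sweep satisfies $\alpha_j\ge1/2$ and $r_j\le C\Delta_j$. An epoch has at most $C\gamma^{-1/2}$ complete sweeps.
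\end{lemma}
\begin{proof}
Suppose that the first $n$ sweeps are complete. For $j<n$, define
\begin{gather*}
I_j:=\frac{\ip{g_{j+1}}{g_j}}{\alpha_jr_j},\qquad b_j:=\frac{\beta_j}{\alpha_{j-1}},\qquad\pi_j:=\beta_j\eta_{j-1},\\
Z:=\max_{j<n}\Big(\frac1{\alpha_j}+b_j\Big),\qquad
E_j:=Z\,\frac{\Delta_j+\Delta_{j-1}+\Delta_{j-2}}{\gamma^3},
\end{gather*}
with $b_j=0$ and $\pi_j=0$ at a restart. By \eqref{eq:budget}, $\sum_jE_j\le3aZ$ and $r_j/\gamma^3\le CE_j$.

The vectors $g_j$, $\eta_j$, and $\pi_j$ have norms at most $2r_j/\nu$. By \eqref{eq:secant}, we may therefore replace $H\eta_j$ by $(g_{j+1}-g_j)/\alpha_j$ and $H\pi_j$ by $b_j(g_j-g_{j-1})$ in the four expressions below, at a cost of $O(\gamma r_j/\nu^2)=O(E_j)$. With \eqref{eq:orthogonal}, this gives
\begin{align*}
\ip{H\eta_j}{\eta_j}/r_j&=1/\alpha_j+O(E_j),&\ip{H\eta_j}{g_j}/r_j&=I_j-1/\alpha_j+O(E_j),\\
\ip{H\pi_j}{\pi_j}/r_j&=\theta_jb_j+O(E_j),&\ip{H\pi_j}{g_j}/r_j&=b_j-\theta_jI_{j-1}+O(E_j).
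\end{align*}
Now use $\pi_j=\eta_j+g_j+\zeta_j$. The terms containing $\zeta_j$ are again $O(r_j/\gamma^3)=O(E_j)$. The symmetry $\ip{H\eta_j}{\pi_j}=\ip{H\pi_j}{\eta_j}$ becomes
\begin{align*}
I_j=\theta_jI_{j-1}-(1-\theta_j)b_j+O(E_j).
\end{align*}
Since $0\le\theta_j\le1$ and $b_j\ge0$, it follows that $I_j\le CaZ$ for all $j<n$. In the same way,
\begin{align*}
1\ge\frac{\ip{Hg_j}{g_j}}{r_j}=\frac1{\alpha_j}+b_j-I_j-\theta_jI_{j-1}+O(E_j).
\end{align*}
Hence $Z\le1+CaZ$, so $Z\le2$. Thus $\alpha_j\ge1/2$, and \eqref{eq:budget} gives $r_j\le C\Delta_j$.

By the update of $p$, the sums of $1/r_j$ over the three stages are at most $2/P$, $2\Lambda/P$, and $2/\nu^2$, respectively. The Cauchy--Schwarz inequality now gives
\begin{align*}
n^2\le\sum_{j<n}r_j\sum_{j<n}\frac1{r_j}\le\frac{CD}{\nu^2}\le\frac C\gamma.
\end{align*}
\end{proof}

\subsection{A Small Gradient at an Iterate}
It remains to show that an epoch never reaches the end of stage 3. If it did, stage 3 would certify that the nonconvex part of $f$ had been negligible during the first two stages. In that case, stage 2 would already have produced a small gradient.

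\begin{lemma}\label{lem:stage3}
No complete sweep of stage 3 has $p_j\le\nu^2$.
\end{lemma}
\begin{proof}
Suppose that sweep $n$ is such a sweep, so that $\norm{d_n}\le2\nu$ by Lemma \ref{lem:norms}. Let $J\le n$ be the first sweep of stage 3. Then $\delta_0=\delta_J=1$ and $\norm{g_J}>\epsilon$. Put
\begin{align*}
t_j:=\alpha_j/\delta_j,\qquad z_j:=\sum_{i<j}t_id_i,\qquad G_j:=g_0+Hz_j.
\end{align*}
Any two of the $z_j$ are within $\sum_i\ell_i\le\gamma$ of each other. Summing \eqref{eq:secant} gives $g_j=G_j+O(\nu)$. By \eqref{eq:recurrence} and Lemma \ref{lem:gain}, $\norm{\zeta_j}\le CD/\gamma=O(\nu)$. Hence \eqref{eq:weights} and \eqref{eq:recurrence} give, for $j\le n$,
\begin{align}\label{eq:model}
d_j=(1-\delta_j)d_{j-1}-\delta_j(G_j+\xi_j),\qquad\norm{\xi_j}\le K\nu,
\end{align}
where $K$ depends only on $c$.

\emph{Step 1: the nonpositive eigenvalues.} Let $\mu>0$, let $\Pi$ be the spectral projection of $H$ for $[-2\mu,-\mu)$, and put $y_j:=H^{-1}\Pi G_j$, with the inverse taken on the range of $\Pi$. Then $y_{j+1}=y_j+t_j\Pi d_j$. We claim that
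\begin{align}\label{eq:band}
\mu\norm{y_j}\le(K+2)\nu\qquad(j\le J).
\end{align}
When $y_j\ne0$, let $\psi_j:=\ip{y_j}{d_j}/\norm{y_j}$ and $\psi_j^-:=\ip{y_j}{d_{j-1}}/\norm{y_j}$. From \eqref{eq:model} and the convexity of $t\mapsto\norm{y_j+t\Pi d_j}$, we have
\begin{gather*}
\psi_j\ge(1-\delta_j)\psi_j^-+\delta_j(\mu\norm{y_j}-K\nu),\\
\psi_j\le\frac{\norm{y_{j+1}}-\norm{y_j}}{t_j}\le\psi_{j+1}^-,
\end{gather*}
each inequality holding whenever its terms are defined.

Let $i\le J$ be the first index that violates \eqref{eq:band}. Either $i=0$ and $\delta_i=1$, or $\norm{y_i}>\norm{y_{i-1}}$ and $\psi_i^->0$. In both cases $\psi_i>0$. By induction, $\psi_j>0$ and $\norm{y_j}$ increases for $i\le j\le n$. In particular, $\mu\norm{y_j}-K\nu>2\nu$ for these $j$. Since $\delta_J=1$, a second induction gives $\psi_j>2\nu$ for $J\le j\le n$. This contradicts $\norm{d_n}\le2\nu$ and proves \eqref{eq:band}. Consequently $\norm{\Pi G_j}=O(\nu)$ for $j\le J$.

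Next, let $\Pi_0$ be the spectral projection for $[-\gamma,0]$. Any two of the vectors $\Pi_0G_j$ differ by at most $\gamma^2=\nu$. By \eqref{eq:model}, $-d_n$ is a convex combination of the vectors $G_j+\xi_j$. Hence $\norm{\Pi_0G_j}=O(\nu)$.

The interval $[-1,-\gamma)$ is covered by $O(\log(1/\gamma))$ disjoint intervals $[-2\mu,-\mu)$. Thus the spectral projection $\Pi_-$ for $[-1,0]$ satisfies
\begin{align}\label{eq:negative}
\norm{\Pi_-G_j}=O(\nu')\quad(j\le J),\qquad\nu':=\nu\sqrt{\log(1/\gamma)}.
\end{align}
By \eqref{eq:parameters}, $\log(1/\gamma)\le\Lambda\log(1/a)$, so
\begin{align}\label{eq:noise}
\nu'\le20a\sqrt{\log(1/a)}\,\frac{\sqrt P}\Lambda.
\end{align}

\emph{Step 2: the positive eigenvalues.} Let $H_+:=H-H\Pi_-$, which is positive semidefinite. For $j<J$, define
\begin{align*}
\bar z_j:=(1-\delta_j)\bar z_{j-1}+\delta_jz_j,\qquad
h_j:=\tfrac12\ip{H_+(z_{j+1}-\bar z_j)}{z_{j+1}-\bar z_j}.
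\end{align*}
The vector $g_0+H\bar z_j$ is a convex combination of $G_0,\dots,G_j$, and it equals $-d_j+O(\nu)$ by \eqref{eq:model}. Hence \eqref{eq:negative} gives
\begin{align}\label{eq:positive}
H_+(z_i-\bar z_j)=g_i+d_j+O(\nu')\qquad(i=j,\,j+1).
\end{align}
We have $z_j-\bar z_j=(1-\delta_j)(z_j-\bar z_{j-1})$ and $z_{j+1}-z_j=t_jd_j$. Therefore,
\begin{align*}
h_j-(1-\delta_j)^2h_{j-1}=\frac{t_j}2\ip{d_j}{g_j+g_{j+1}+2d_j+O(\nu')}.
\end{align*}

Let $j$ be a sweep of stage 2. Lemma \ref{lem:sweep}(b) gives $\ip{d_j}{g_{j+1}}=O(\nu\sqrt{p_j})$. By \eqref{eq:direction} and \eqref{eq:weights},
\begin{align*}
\abs{\ip{d_j}{g_j}+p_j}\le(1-\delta_j)\norm{d_{j-1}}\gamma\ell_{j-1}=O(\nu\sqrt{p_j}).
\end{align*}
It follows that
\begin{align*}
h_j-(1-\delta_j)^2h_{j-1}=t_jp_j\Big(m_j-\frac12+O(\nu'/\sqrt P)\Big).
\end{align*}
By \eqref{eq:noise}, the right side is nonpositive whenever \eqref{eq:half} holds.

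During stage 2, $p$ grows by a factor of at least $30$. By \eqref{eq:stage2}, the $\delta_j$ of this stage sum to at least $\Lambda\log30>3\Lambda$. Lemma \ref{lem:norms} then shows that \eqref{eq:half} holds on a final segment of the stage whose $\delta_j$ sum to at least $2\Lambda$. Every $h_j$ is at most $\gamma^2/2\le1/2$, so $2h_{J-1}\le e^{-4\Lambda}=\epsilon^4$.

Finally, $\norm{H_+}\le1$ and $\norm{d_{J-1}}^2\le p_{J-1}/2\le16P$. By \eqref{eq:positive} and \eqref{eq:noise},
\begin{align*}
\norm{g_J}\le\sqrt{2h_{J-1}}+\norm{d_{J-1}}+O(\nu')\le\epsilon^2+\frac\epsilon5+O(\nu')<\epsilon.
\end{align*}
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:sweep}, \ref{lem:norms}, and \ref{lem:stage3}, no interior iteration begins a new epoch. So an epoch ends only when the algorithm stops or when $f$ has decreased by at least $D$. There are therefore at most $1+(f(x_0)-f_\star)/D$ epochs. By Lemmas \ref{lem:sweep}(a) and \ref{lem:gain}, each has at most $C\gamma^{-1/2}\log(1/\gamma)$ iterations. With $a$ now fixed in terms of $c$, \eqref{eq:parameters} bounds the total by
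\begin{align*}
C\big(1+(f(x_0)-f_\star)\epsilon^{-3/2}\Lambda^3\big)\epsilon^{-1/4}\Lambda^{3/2}.
\end{align*}
Returning to the original units gives \eqref{eq:main}.
\end{proof}

The proof also bounds the cost of backtracking in Euclidean space. There the Armijo test with constant $c_1$ is passed whenever $\alpha\le2(1-c_1)\sigma/\norm\eta$. A restart has $\sigma/\norm\eta=1$. Every other iteration has $\sigma\ge\gamma^3/12$ and $\norm\eta\le2/\nu$. Hence, for fixed backtracking parameters, each iteration uses $O(\Lambda)$ function evaluations.

\section{Conclusion}\label{sec:conclusion}
We constructed a Riemannian conjugate gradient method that satisfies the sufficient descent condition for all step sizes. Under Assumption \ref{asm:main}, it reaches an $\epsilon$-stationary iterate in $\tilde O(\epsilon^{-7/4})$ iterations for every Wolfe, Goldstein, or backtracking line search with fixed constants. Thus speed that is independent of the line search, which was observed in \cite{SI}, can be guaranteed within the same framework and at the optimal exponent. With the exponential retraction, this requires no bound on the curvature.

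The result concerns a new rule and not the Hager--Zhang formula, which needs order $\epsilon^{-2}$ iterations on the example in Section \ref{sec:main}. The rule requires $\epsilon$, $L$, $\rho$, and $c$. We have not optimized its constants or tested it numerically. It remains open whether the logarithmic factors and the knowledge of $L$ and $\rho$ can be removed.

\end{document}
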